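\documentclass[10pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal K}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Var}{\operatorname{Var}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\hfill$\Box$\medskip}

\title{Exact Optimality and Deficiency of Two Exponentiality Tests Based on a Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Milo\v sevi\'c found alternatives against which her integral- and Kolmogorov-type exponentiality tests are locally Bahadur optimal. Here each test is shown to be exactly optimal against some fixed alternative at Kullback--Leibler distance $\kappa>0$ if and only if $\kappa\le\log4$. For small $\kappa$ these alternatives are identified and the required sample sizes are compared up to an additive constant. At power $0.95$ the integral test needs only three or four observations more than the Neyman--Pearson test, however small the level $\alpha$. The Kolmogorov-type test needs $(2\kappa)^{-1}\log\log(1/\alpha)+O(1)$ more, and no scale-free test improves on it by more than $O(1)$.
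\end{abstract}
keywords: \texttt{testing of exponentiality, Bahadur optimality, deficiency, $V$-statistics}

\section{Introduction}

Characterizations of the exponential law are a rich source of scale-free goodness of fit tests. Such tests and their Bahadur efficiencies are studied in \cite{JMNOV}, \cite{NV} and \cite{Vol}, among others. A survey is given in \cite{Survey}, and an extensive comparison in \cite{CMO}. The tests considered here come from the following result of Obradovi\'c \cite{Obr}.

\textit{If $X_0,\dots,X_3$ are non-negative and i.i.d., their density has a Maclaurin expansion, and $X_0+\med(X_1,X_2,X_3)$ is distributed as $\max(X_1,X_2,X_3)$, then they are exponential.}

For i.i.d.\ variables with law $\nu$ on $[0,\infty)$ put
\begin{gather*}
D_\nu(t)=\Pr\{\max(X_1,X_2,X_3)<t\}-\Pr\{X_0+\med(X_1,X_2,X_3)<t\},\\
b_I(\nu)=\int D_\nu\,d\nu,\qquad b_K(\nu)=\sup_{t\ge0}|D_\nu(t)|.
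\end{gather*}
Milo\v sevi\'c \cite{Mil} proposed to reject exponentiality for large values of $I_n=b_I(F_n)$ or $K_n=b_K(F_n)$, where $F_n$ is the empirical law. Her two theorems exhibit families of alternatives along which the Bahadur efficiency tends to one. The optimality results of \cite{JMNOV,NV,Vol} are of the same kind. They concern a \emph{ratio} of sample sizes, in the limit where first the level tends to zero and then the alternative tends to the hypothesis.

We strengthen both theorems of \cite{Mil} in two ways. First, we remove the second limit, and find the exact range of distances at which this is possible (Theorems \ref{slopeI} and \ref{slopeK}). Second, for exactly optimal alternatives near the hypothesis, we replace the ratio by the \emph{difference} of sample sizes, the deficiency of Hodges and Lehmann \cite{HL} (Theorems \ref{defI} and \ref{defK}). The main result, Theorem \ref{defI}, determines the deficiency of $I_n$ to within one observation, uniformly in the level.

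Several ideas come from earlier work. Exact optimality at a fixed alternative is known for rank tests \cite{Haj}, and logarithmic bounds for Bahadur deficiency are known for likelihood ratio tests in exponential families \cite{Kal}. The use of Sanov's theorem for statistical functionals follows \cite{GOR}. Near the hypothesis, the resulting extremal problem for $U$- and $V$-statistics was solved in \cite{NP}, see also \cite{Nik10}, and our equation \eqref{gibbs} is its Euler--Lagrange equation. For a fixed level and contiguous alternatives, the expression of deficiency through a conditional variance is due to Chibisov \cite{Chi}, see also \cite{BCZ}. Here it is obtained uniformly in the level, so without contiguity.

Section 2 treats $I_n$ and Section 3 treats $K_n$. In Section 4 the deficiency of $I_n$ is evaluated.

\section{Integral-type Statistic $I_n$}

Let $P$ be the standard exponential law and $M(u)=3u^2-2u^3$. If $\nu$ has a continuous d.f.\ $F$, the median $Y$ of three observations has d.f.\ $M(F)$. With $X_0,Y,Z$ independent and $X_0,Z\sim\nu$,
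\[
b_I(\nu)=\tfrac14-S(\nu),\qquad S(\nu)=\Pr\{X_0+Y<Z\}.
\]
The statistic $I_n$ is a $V$-statistic of degree five. By \cite{Mil}, the projection $\psi$ of its symmetric kernel under $P$ satisfies
\[
\varphi_0(x):=5\psi(x)=-\tfrac14+\tfrac52e^{-x}-\tfrac92e^{-2x}+2e^{-3x},\qquad
\sigma^2:=\int\varphi_0^2\,dP=\tfrac{29}{1680}.
\]

\subsection{Exact Bahadur slope}

Write $\KL(\mu|\nu)$ for the Kullback--Leibler divergence, and $\cK(\nu)$ for the infimum of $\KL(\nu|\,\cdot\,)$ over exponential laws. If $\cK(\nu)<\infty$, then $\nu$ has a finite mean $\bar x$, and
\begin{equation}\label{mean}
\cK(\nu)=\KL(\tilde\nu|P)=\KL(\nu|P)-(\bar x-1-\log\bar x),
\end{equation}
where $\tilde\nu$ is $\nu$ rescaled to mean one. The exact slope $c_T(\nu)$ of a statistic $T_n$ is the a.s.\ limit under $\nu$ of $-2/n$ times the logarithm of the $p$-value. It never exceeds $2\cK(\nu)$, see \cite{Nik95}. We call $\nu$ \emph{exactly optimal} for $T_n$ if $c_T(\nu)=2\cK(\nu)>0$.

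For $T\in\{I,K\}$ put
\begin{equation}\label{ball}
B_T(\kappa)=\max\{b_T(\nu):\KL(\nu|P)\le\kappa\}.
\end{equation}

\begin{lemma}\label{env}
The functionals $b_I,b_K$ are weakly continuous at every continuous law. The maximum in \eqref{ball} is attained, and $B_T$ is continuous and vanishes only at $0$. It takes its largest value, $1/4$ for $I$ and $1$ for $K$, exactly when $\kappa\ge\log4$.
\end{lemma}
\begin{proof}
If $\nu_j\to\nu$ weakly and $\nu$ is continuous, then $D_{\nu_j}\to D_\nu$ uniformly by P\'olya's theorem. This gives the first claim. The sets in \eqref{ball} are weakly compact, which gives attainment and right continuity. Left continuity follows by mixing a maximizer with $P$. The projections of the kernels are non-zero, so small perturbations of $P$ give $B_T(\kappa)>0$ for $\kappa>0$.

For continuous $\nu$, each of $b_I(\nu)=1/4$ and $b_K(\nu)=1$ holds if and only if $\nu$ is carried by an interval $[l,2l]$. In that case $\KL(\nu|P)\ge-\log(e^{-l}-e^{-2l})\ge\log4$. Equality holds for $P$ conditioned on $[\log2,\log4]$.
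\end{proof}

\begin{lemma}\label{strictI}
$B_I$ is strictly increasing on $[0,\log4]$.
\end{lemma}
\begin{proof}
Suppose that $B_I(\kappa)=B_I(\kappa')$ with $\kappa<\kappa'\le\log4$. Let $\nu$ be a maximizer for $\kappa$, and $S=S(\nu)$, so that $0<S<1/4$. Put $s=s_1+s_2+s_3$, where
\begin{gather*}
s_1(x)=\Pr\{x+Y<Z\},\qquad s_2(x)=3\Pr\{X_0+\med(x,X_1,X_2)<Z\},\\
s_3(x)=\Pr\{X_0+Y<x\}.
\end{gather*}
These functions are continuous, with $\nu$-means $S,3S,S$, and $s_1,s_2$ are non-increasing. If $\mu$ is uniform on an interval, then $(1-\varepsilon)\nu+\varepsilon\mu$ is admissible for $\kappa'$ when $\varepsilon$ is small. Differentiation in $\varepsilon$ gives $\int s\,d\mu\ge5S$. Hence $s\ge5S$ everywhere, with equality on the support of $\nu$.

Let $l$ be the least point of the support. Since $s_2(l)\ge3S$,
\begin{equation}\label{s1}
s_1(l)\le2S<\tfrac12=s_1(0),
\end{equation}
so $l>0$. From $s_3(2l)=0$ and $s(2l)\ge s(l)$ we get $s_1(2l)=s_1(l)$. As $Y$ and $Z$ have the same support, no two support points differ by a number in $(l,2l)$. The support has no isolated points, so the relation $|x-y|\le l$ is transitive on it. Thus it splits into clusters of diameter at most $l$, separated by gaps of length at least $2l$. There are at least two clusters, because $S>0$.

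Flank the convex hull of each cluster by two intervals of the same length. The enlarged intervals lie in $[0,\infty)$ and do not overlap. By convexity of $e^{-x}$, the support has $P$-measure at most $1/3$, so $\kappa\ge\log3>1$. The uniform law on $[\frac12,\frac32]$ has divergence $1$ from $P$, and its value of $S(\cdot)$ is $\int_0^{1/2}3y(1-y)(\frac12-y)^2dy=\frac1{80}$. Therefore $S\le1/80$.

Every cluster has $\nu$-mass $p<0.8$. For the first cluster, evaluating $s_3$ at a point of the second gives $pM(p)\le5S\le1/16$. Any other cluster lies to the right of $3l$, so its $P$-measure is at most $\max_y y^3(1-y)<1/9$. If its mass were $p\ge0.8$, we would have
\[
\kappa\ge p\log(9p)+(1-p)\log(3(1-p))>1.47>\log4 .
\]
Consequently some gap has mass $u\in[0.1,0.9]$ to its left. By log-concavity,
$s_1(l)\ge M(u)(1-u)\ge0.0252>1/40\ge2S$, which contradicts \eqref{s1}.
\end{proof}

\begin{theorem}\label{slopeI}
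Let $f_I:[0,\frac14]\to[0,\log4]$ be the inverse of $B_I$. For every continuous $\nu$ the exact slope exists and equals $2f_I(\max\{b_I(\nu),0\})$. An exactly optimal alternative for $I_n$ with $\cK(\nu)=\kappa>0$ exists if and only if $\kappa\le\log4$. These alternatives are the rescalings of the maximizers in \eqref{ball}, and the maximizers have mean one.
\end{theorem}
\begin{proof}
For $0<a<1/4$, the infima of $\KL(\cdot|P)$ over $\{b_I\ge a\}$ and over $\{b_I>a\}$ both equal $f_I(a)$. The functional $b_I$ is continuous wherever the divergence is finite. So Sanov's theorem gives $n^{-1}\log P\{I_n\ge a\}\to-f_I(a)$.

Since $I_n\to b_I(\nu)$ a.s., the formula for the slope follows if $b_I(\nu)<1/4$, and the lower bound follows if $b_I(\nu)=1/4$. For the remaining upper bound, note that among samples without ties $I_n$ is largest when all observations lie in $(\log2,\log4)$. The $p$-value is therefore at least $4^{-n}$.

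It follows that $\nu$ with $\cK(\nu)=\kappa$ is exactly optimal if and only if $\kappa\le\log4$ and $b_I(\tilde\nu)=B_I(\kappa)$. Conversely, by scale invariance and Lemma \ref{strictI}, a maximizer for $\kappa\le\log4$ cannot have $\cK(\nu)<\kappa$. By \eqref{mean} it has $\cK(\nu)=\kappa$ and mean one.
\end{proof}

\subsection{Exactly optimal alternatives}

The next lemma serves both statistics. Let $b(\nu)=\int\Psi\,d\nu^m$, where $2\le m\le5$, $\Psi$ is symmetric and $|\Psi|\le1$. Suppose that at points with distinct coordinates $\Psi$ takes values in an interval of length $2\rho\le2$. Put
\[
L=m(m-1)\rho,\qquad \varphi_\nu(x)=m\Big(\int\Psi(x,\cdot)\,d\nu^{m-1}-b(\nu)\Big).
\]

\begin{lemma}\label{fix}
For $|\theta|<1/L$ there is a unique law $Q=Q_\theta$ such that
\begin{equation}\label{gibbs}
dQ/dP=\exp(\theta\varphi_Q+\kappa_\theta)
\end{equation}
for some constant $\kappa_\theta$. Both depend continuously on $\theta$, and $\kappa_\theta=\KL(Q|P)$. If $\KL(\mu|P)<\infty$, then
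\begin{equation}\label{pyth}
\big|\KL(\mu|P)-\kappa_\theta-\theta(b(\mu)-b(Q))-\KL(\mu|Q)\big|\le|\theta|L\,\KL(\mu|Q).
\end{equation}
With $v=\int\varphi_P^2\,dP$ we have, uniformly in $x$ and $\Psi$,
\begin{equation}\label{expn}
\begin{gathered}
\varphi_Q=\varphi_P+O(\theta),\qquad dQ/dP=1+\theta\varphi_P+O(\theta^2),\\
b(Q)=b(P)+\theta v+O(\theta^2),\qquad \kappa_\theta=\tfrac12\theta^2v+O(\theta^3).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Use the $L^1$ norm on absolutely continuous laws. Up to an additive constant, $|\varphi_\mu-\varphi_\nu|\le L\|\mu-\nu\|$. The map $u\mapsto e^uP/\int e^udP$ is $1$-Lipschitz from the supremum norm to $L^1$, because the norm of its derivative in a direction $w$ is a mean absolute deviation of $w$. Thus \eqref{gibbs} is the fixed point equation of a contraction with constant $|\theta|L$. This gives existence, uniqueness and continuity. Since $\int\varphi_Q\,dQ=0$, we have $\kappa_\theta=\KL(Q|P)$.

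By \eqref{gibbs}, $\KL(\mu|P)=\KL(\mu|Q)+\kappa_\theta+\theta\int\varphi_Q\,d\mu$. Taylor's formula and Pinsker's inequality give
\[
\Big|b(\mu)-b(Q)-\int\varphi_Q\,d\mu\Big|\le\tfrac L2\|\mu-Q\|^2\le L\,\KL(\mu|Q),
\]
which proves \eqref{pyth}. Finally, \eqref{expn} follows from $\|Q-P\|=O(\theta)$ and $e^{\kappa_\theta}=\int e^{-\theta\varphi_Q}dQ$.
\end{proof}

For $b=b_I$ and distinct arguments, $\Psi$ is $1/4$ minus the proportion of orderings in which $x_0+\med(x_1,x_2,x_3)<x_4$. This event forces both $x_0$ and the median to be below $x_4$, so the proportion is at most $\int_0^1uM(u)\,du=7/20$. We may therefore take $L=7/2$.

\begin{theorem}\label{optI}
Let $b=b_I$ and $0<\theta<2/7$. Then $Q_\theta$ is exactly optimal for $I_n$, and up to scale it is the only exactly optimal alternative at distance $\kappa_\theta$. These distances include all sufficiently small positive numbers. Every $\nu$ with $\cK(\nu)<\infty$ and $b_I(\nu)=b_I(Q_\theta)$ satisfies
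\begin{equation}\label{stab}
(1-\tfrac72\theta)\KL(\tilde\nu|Q_\theta)\le\cK(\nu)-\tfrac12c_I(\nu)\le(1+\tfrac72\theta)\KL(\tilde\nu|Q_\theta).
\end{equation}
\end{theorem}
\begin{proof}
We have $\kappa_0=0$, and $\kappa_\theta>0$ because $\varphi_0\ne0$. Inequality \eqref{pyth}, applied to $P$ conditioned on $[\log2,\log4]$, gives $\kappa_\theta\le\log4$. It also shows that $\KL(\mu|P)\le\kappa_\theta$ and $b_I(\mu)\ge b_I(Q_\theta)$ together force $\mu=Q_\theta$. The first two claims now follow from Theorem \ref{slopeI} and the continuity of $\kappa_\theta$. For the last, $c_I(\nu)=2\kappa_\theta$, and we apply \eqref{pyth} to $\tilde\nu$.
\end{proof}

The density of $Q_\theta$ is $e^{-x}(1+5\theta\psi(x)+O(\theta^2))$, so this family is tangent to the locally optimal family of \cite{Mil}. Moreover, \eqref{stab} describes local optimality with no regularity conditions. A family with $\cK(\nu)\to0$ and $b_I(\nu)>0$ is locally optimal if and only if $\KL(\tilde\nu|Q_\theta)=o(\cK(\nu))$, where $\theta$ is matched by $b_I(Q_\theta)=b_I(\nu)$.

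\begin{example}\rm
The densities $g(x)=e^{-x}(1+\theta(C\psi(x)+D(x-1)))$, $C>0$, of \cite{Mil} are not exactly optimal for any small $\theta>0$. For such a law, and for its rescalings, $\varphi_\nu$ is an exponential polynomial. Equation \eqref{gibbs} would thus make $g$ an entire function without zeros. As $g$ has order one, Hadamard's theorem would give $g(x)=e^{c_0+c_1x}$, which is false.
\end{example}

\subsection{Deficiency}

Fix a power $\beta\in(0,1)$, and let $z$ be the standard normal quantile of order $1-\beta$. Given an alternative $Q$ of mean one, let $\alpha_n^T$ be the level of the test that rejects for large $T_n$ and has power exactly $\beta$. Randomization at the critical value is allowed. Let $\alpha_n^*$ be the same quantity for the Neyman--Pearson test of $P$ against $Q$. Put
\[
N_T(\alpha)=\min\{N:\alpha_n^T\le\alpha\text{ for all }n\ge N\},
\]
and define $N_*(\alpha)$ likewise. No exponentiality test of level $\alpha$ reaches power $\beta$ with fewer than $N_*(\alpha)$ observations.

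In the setting of Lemma \ref{fix}, let $E$ and $\Pr$ refer to a sample from $Q=Q_\theta$, and write
\[
S_n=\sum_{i=1}^n\varphi_Q(X_i),\qquad n(b(F_n)-b(Q))=S_n+W_n .
\]
By \eqref{gibbs} the log-likelihood ratio is \emph{exactly} $n\kappa_\theta+\theta S_n$. We have to control $W_n$ when $S_n$ is within a bounded distance of its critical value. Say that a statistic has \emph{degree five} if it is a sum of bounded functions of at most five observations each.

\begin{lemma}\label{strip}
There are absolute constants $\delta,C_0>0$ with $Ee^{63\delta|W_n|}\le C_0$ for $n\ge6$. If $\Var\varphi_Q(X_1)\ge v_0>0$, $V$ has degree five, and $\Lambda\ge0$ is even and convex, then
\begin{equation}\label{dec}
\sup_xE[\Lambda(V);\,x\le S_n\le x+1]\le C(v_0)\,n^{-1/2}E\Lambda(63V).
\end{equation}
In particular, $V=W_n$ satisfies
\begin{equation}\label{dom}
\sup_xE[e^{\delta|V|};\,x\le S_n\le x+1]\le Cn^{-1/2}.
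\end{equation}
\end{lemma}
\begin{proof}
By Hoeffding's decomposition, $W_n=n\sum_{j=2}^m\binom mjU_{n,j}+O(1)$, where $U_{n,j}$ is a completely degenerate $U$-statistic of order $j$ whose kernel is bounded by $2^j$. For such statistics \cite[Proposition 2.3]{AG} gives
\[
\Pr\{n^{j/2}|U_{n,j}|>x\}\le C_j\exp(-c_jx^{2/j}),
\]
with constants depending only on $j$. Since $n|U_{n,j}|\le C|n^{j/2}U_{n,j}|^{2/j}$, the first claim follows.

Split the sample into six blocks of size at least $\lfloor n/6\rfloor$, and let $E_j$ integrate out block $j$. Each summand of $V$ misses a block, so $\prod_{j=1}^6(1-E_j)V=0$. Hence $V$ is a signed sum of the $63$ variables $V_J=(\prod_{j\in J}E_j)V$, $J\ne\emptyset$, and $\Lambda(V)\le\frac1{63}\sum_J\Lambda(63V_J)$.

Each $V_J$ does not depend on some block. By the Berry--Esseen theorem, the contribution of that block to $S_n$ falls in any unit interval with probability at most $Cn^{-1/2}$. Condition on the other blocks and use Jensen's inequality $E\Lambda(63V_J)\le E\Lambda(63V)$.
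\end{proof}

Return to $b=b_I$. Let $A$ be $20$ times the second-order canonical Hoeffding projection of $\Psi$ under $P$. We also view it as an operator on $L^2(P)$, with Hilbert--Schmidt norm $\|A\|$. Take an orthonormal basis $e_1=\varphi_0/\sigma,e_2,\dots$ of the centered functions, with each $e_j$ bounded. Put $a_{jk}=\langle e_j,Ae_k\rangle$ and
\[
W=\tfrac12\sum_{j,k}a_{jk}(\zeta_j\zeta_k-I\{j=k\}),
\]
where $\zeta_1=z$ and $\zeta_2,\zeta_3,\dots$ are independent standard normal variables. The sums over $j,k\le r$ converge in $L^2$, and
\begin{equation}\label{d}
d(\beta):=\frac{\Var W}{\sigma^2}
=\frac{\|A\|^2-2\|Ae_1\|^2+a_{11}^2}{2\sigma^2}+\frac{\|Ae_1\|^2-a_{11}^2}{\sigma^2}\,z^2 .
\end{equation}
Section 4 shows that $d(\beta)\approx2.554+0.385z^2$.

Let $c_n$ be the critical value of $S_n$ in the Neyman--Pearson test of power $\beta$, and let $\gamma$ be the standard normal density at $z$.

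\begin{lemma}\label{llt}
Let $n\to\infty$ and $\theta\to0+$, with no relation between the rates. Let either
\begin{itemize}
\item[(a)] $V_n=W_n-EW_n$ and $V=W$, or
\item[(b)] $V_n=S_{n-k}-S_n$ for a fixed $k$, and $V=-\sum_{i\le k}\varphi_0(X_i')$ with independent $X_i'\sim P$.
\end{itemize}
Then $V_n$ satisfies \eqref{dom}, and the measures
\[
\mu_n(dx,dw)=\sigma\gamma^{-1}\sqrt n\,\Pr\{S_n-c_n\in dx,\ V_n\in dw\}
\]
converge vaguely to $dx\otimes\mathrm{Law}(V)$.
\end{lemma}
\begin{proof}
The bound \eqref{dom} follows from Lemma \ref{strip}. By \eqref{expn} and the Berry--Esseen theorem, $c_n/\sqrt n\to\sigma z$. We follow the Fourier proof of the local limit theorem for non-lattice sums \cite{Sto}.

Let $\xi_n$ be the vector with coordinates $n^{-1/2}\sum_i(e_j(X_i)-Ee_j)$, $j\le r$, and fix $y\in\mathbb R^r$. Let $h(x)=\int e^{i\tau x}\hat h(\tau)d\tau$ be integrable, with $\hat h$ continuous and compactly supported. Then
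\[
\sqrt n\,E\big[h(S_n-c_n)e^{i\langle y,\xi_n\rangle}\big]
=\int\hat h\Big(\frac\tau{\sqrt n}\Big)e^{-i\tau c_n/\sqrt n}\,Ee^{i\tau S_n/\sqrt n+i\langle y,\xi_n\rangle}\,d\tau .
\]
The last expectation is an $n$th power. For a small $\varepsilon$, Taylor's formula bounds its modulus by $Ce^{-c\tau^2}$ on $|\tau|\le\varepsilon\sqrt n$. On the rest of the range it is exponentially small in $n$. This follows from \eqref{expn}, because $\varphi_0$ has a continuous law under $P$ and so its characteristic function has modulus less than one away from $0$. By dominated convergence the integral tends to
\[
\hat h(0)\int e^{-i\tau\sigma z-(\tau\sigma+y_1)^2/2}d\tau\prod_{j=2}^re^{-y_j^2/2}
=\frac\gamma\sigma\Big(\int h\Big)E\exp\Big(i\sum_{j\le r}y_j\zeta_j\Big).
\]
Fix a strictly positive $h_0$ of the above type, take $h(x)=h_0(x)e^{i\omega x}$, $\omega\in\mathbb R$, and apply L\'evy's continuity theorem. This proves the asserted convergence with $\xi_n$ and $(\zeta_1,\dots,\zeta_r)$ in place of $V_n$ and $V$. Case (b) follows by applying it to $S_{n-k}$, which is independent of the bounded variable $V_n$.

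In case (a), the convergence is now known for
$V_n^{(r)}=\frac12\sum_{j,k\le r}a_{jk}(\xi_{nj}\xi_{nk}-I\{j=k\})$, with the corresponding partial sum of $W$ as limit. In the decomposition of $W_n$, the terms of order at least three have variance $O(1/n)$. So does the $O(1)$ term, by the Efron--Stein inequality, since changing one observation changes it by $O(1/n)$. Comparing the terms of order two, we get
\[
\limsup E(V_n-V_n^{(r)})^2\le\tfrac12\sum_{\max(j,k)>r}a_{jk}^2 .
\]
The difference $V_n-V_n^{(r)}$ has degree five. By \eqref{dec} with $\Lambda(w)=w^2$, the same bound holds, up to a constant, for $\sqrt n\,E[(V_n-V_n^{(r)})^2;x\le S_n\le x+1]$. Integrate a compactly supported Lipschitz function and let $r\to\infty$.
\end{proof}

\begin{theorem}\label{defI}
Let $0<\alpha_0<\beta<1$. There is $\theta_0>0$ such that, for every alternative $Q_\theta$ with $0<\theta\le\theta_0$ and every level $0<\alpha\le\alpha_0$,
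\[
\big|N_I(\alpha)-N_*(\alpha)-d(\beta)\big|\le1 .
\]
\end{theorem}
\begin{proof}
We first work in the setting of Lemma \ref{llt}. Let $\chi^*$ be the Neyman--Pearson test, and let $\chi$ be the test of power $\beta$ based on $S_n+V_n$, with critical value $c_n+y_n$.

The functions of $(x,w)$ that we integrate against $\mu_n$ below vanish unless $|x|\le|w|+C$. They are bounded by $C(1+|w|)e^{\theta|w|}$, and their discontinuities lie on lines that are null for the limit measure. By \eqref{dom}, the region $|w|>R$ contributes at most $C\sum_{j\ge R-1}j^2e^{-\delta j/2}$ once $\theta\le\delta/2$. We may therefore pass to the limit, and randomization does not contribute.

For fixed $y$ we obtain
\[
\sigma\gamma^{-1}\sqrt n\,\big(\Pr\{S_n+V_n>c_n+y\}-\beta\big)\to E\int\big(I\{x>y-V\}-I\{x>0\}\big)dx=EV-y .
\]
Hence $y_n\to EV$. The level of $\chi$ is $E[\chi e^{-n\kappa_\theta-\theta S_n}]$, and $E\chi=E\chi^*$. So this level exceeds $\alpha_n^*$ by
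\[
\theta e^{-n\kappa_\theta-\theta c_n}\,E\Big[\frac{e^{-\theta(S_n-c_n)}-1}{\theta}\,(\chi-\chi^*)\Big].
\]
After multiplication by $\sigma\gamma^{-1}\sqrt n$, the expectation tends to
\[
E\int(-x)\big(I\{x>EV-V\}-I\{x>0\}\big)dx=\tfrac12\Var V .
\]
In case (a), $\chi$ is the test based on $I_n$. In case (b), it is the Neyman--Pearson test on $n-k$ observations. With the common factor $\epsilon_n=\frac12\theta\sigma\gamma n^{-1/2}e^{-n\kappa_\theta-\theta c_n}>0$ we have thus shown that
\[
\alpha_n^I-\alpha_n^*=\epsilon_n(d(\beta)+o(1)),\qquad \alpha_{n-k}^*-\alpha_n^*=\epsilon_n(k+o(1)).
\]
Let $k_-=\lceil d(\beta)\rceil-1$ and $k_+=\lfloor d(\beta)\rfloor+1$. Since the rates of $n$ and $\theta$ were arbitrary, there are $n_0$ and $\theta_0$ with
\begin{equation}\label{inter}
\alpha^*_{n-k_-}<\alpha_n^I<\alpha^*_{n-k_+}\qquad\text{for all }n\ge n_0,\ 0<\theta\le\theta_0 .
\end{equation}
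Also $\beta-\alpha_n^*\le n\|Q_\theta-P\|\le Cn\theta$. After decreasing $\theta_0$ we therefore have $N_*(\alpha)>n_0$ for all $\alpha\le\alpha_0$. The right inequality in \eqref{inter} gives $N_I\le N_*+k_+$. The left one, at $n=N_*-1+k_-$, gives $N_I\ge N_*+k_-$.
\end{proof}

The theorem covers a fixed level (Pitman's setting), a fixed alternative (Bahadur's setting), and every regime between them.

\section{Kolmogorov-type Statistic $K_n$}

For fixed $t$, $D_n(t)=D_{F_n}(t)$ is a $V$-statistic of degree four, and Lemma \ref{fix} applies with $L=12$. For continuous $F$ we have $D_\nu(t)=F^3(t)-\int_0^tM(F(t-y))\,dF(y)$. So, up to an additive constant, $\varphi_\nu$ equals
\begin{equation}\label{k}
k(x)=I\{x<t\}\Big(3F^2(t)-M(F(t-x))-\int_0^{t-x}M'(F(t-y))\,dF(y)\Big).
\end{equation}
This function is continuous and non-decreasing on $[0,t)$, and at $t$ it jumps from $3F^2(t)$ to $0$. Let $v(t)$ be its variance when $\nu=P$.

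\begin{lemma}\label{var}
The function $v$ vanishes at $0$ and $\infty$ and has a unique maximum point $t_0$. Moreover $v''(t_0)<0$.
\end{lemma}
\begin{proof}
Put $q=e^{-t}$. For $x<t$,
\[
k(x)=2-6q-3q^2+3q^2e^{2x}-2q^3e^{3x}-6q(t-x)+6qe^{-x},
\]
and integration gives
\[
v(t)=\tfrac{24}5q-33q^2+(18+36t)q^3+6q^4+6q^5-\tfrac95q^6 .
\]
Write $v'(t)=q^3\omega(q)$. Then $\omega(0+)=-\infty$, $\omega(1)=0$, and
\[
\omega'(q)=\tfrac65q^{-3}(1-q)^3(8-31q-27q^2).
\]
So $\omega$ first increases and then decreases to $0$. It has exactly one zero in $(0,1)$, and $\omega'>0$ there.
\end{proof}

In the notation of \cite{Mil}, $v=16\sigma_K^2$. The formula for $\sigma_K^2(t)$ in the arXiv version of that paper is misprinted, but its values $t_0\approx1.892$ and $\sigma_K^2(t_0)\approx0.017$ agree with the above.

\subsection{Exact Bahadur slope}

\begin{theorem}\label{slopeK}
$B_K$ is strictly increasing on $[0,\log4]$. If $f_K$ is its inverse, then $c_K(\nu)=2f_K(b_K(\nu))$ for every continuous $\nu$. An exactly optimal alternative for $K_n$ with $\cK(\nu)=\kappa>0$ exists if and only if $\kappa\le\log4$. These alternatives are the rescalings of the maximizers in \eqref{ball}, and the maximizers have mean one.
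\end{theorem}
\begin{proof}
Once the first claim is known, the proof of Theorem \ref{slopeI} applies unchanged. Suppose that $B_K(\kappa)=B_K(\kappa')$ with $\kappa<\kappa'\le\log4$. Take a maximizer $\nu$ for $\kappa$ and a point $t$ with $|D_\nu(t)|=B_K(\kappa)\in(0,1)$. Then $p=F(t)>0$. Perturb $\nu$ as in Lemma \ref{strictI}. This shows that the function \eqref{k} equals its supremum $\nu$-a.e.\ if $D_\nu(t)>0$, and its infimum $\nu$-a.e.\ if $D_\nu(t)<0$.

In the first case $k=3p^2$ $\nu$-a.e. Then $p=1$ and $M(F(t-x))=0$ $\nu$-a.e., so $D_\nu(t)=1$, a contradiction.

In the second case $p<1$, so $k\ge0$ everywhere and $k=0$ $\nu$-a.e. Let $r$ be the least point with $F(r)=p$. By monotonicity $k=0$ on $[0,r)$. Both subtracted terms in \eqref{k} are non-increasing, so both are constant there. Hence $F(t-r)=p$ and $r\le t/2$. Now
\[
0=k(0)=3p^2-M(p)-pM'(p)=8p^3-6p^2,
\]
so $p=3/4$ and $B_K(\kappa)=pM(p)-p^3=27/128$. Since $\nu$ gives mass $3/4$ to $[0,t/2]$ and $1/4$ to $[t,\infty)$,
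\[
\kappa\ge\min_{0<y<1}\Big(\frac34\log\frac3{4(1-y)}+\frac14\log\frac1{4y^2}\Big)=\frac54\log\frac54>0.278 .
\]
Let $\mu$ be the mixture of the uniform law on $[0,2]$ and $P$ with weights $0.9$ and $0.1$. Then $\KL(\mu|P)\le0.9(1-\log2)<0.277$, while
$D_\mu(2)\ge0.98^3-1+0.9^4/2>27/128$. This contradicts the maximality of $\nu$.
\end{proof}

\subsection{Exactly optimal alternatives}

Let $Q_{\theta,t}$ solve \eqref{gibbs} for $b(\nu)=D_\nu(t)$. By \eqref{pyth} it is the unique maximizer in
\[
\Pi(\theta,t)=\max_\nu\{\theta D_\nu(t)-\KL(\nu|P)\}.
\]

\begin{lemma}\label{press}
For small $\theta\ne0$, $\Pi(\theta,\cdot)$ has a unique maximum point $t_\theta=t_0+O(\theta)$. The maximum $\Pi(\theta)=\frac12\theta^2v(t_0)+O(\theta^3)$ is analytic at $0$, and for some $c>0$
\begin{equation}\label{quad}
\Pi(\theta,t)\le\Pi(\theta)-c\,\theta^2\min\{1,(t-t_\theta)^2\},\qquad t>0 .
\end{equation}
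\end{lemma}
\begin{proof}
By \eqref{expn}, $\Pi(\theta,t)/\theta^2=v(t)/2+O(\theta)$ uniformly in $t$. Divide the observations by $t$. The kernel becomes that of $D_\nu(1)$, and \eqref{gibbs} becomes
\[
u=\varphi_\nu,\qquad \nu(dx)\propto e^{\theta u(x)}te^{-tx}dx .
\]
This equation is analytic in $(u,\theta,t)$, where $u$ ranges over the Banach space of bounded Borel functions. At $\theta=0$ its right side does not depend on $u$. By the analytic implicit function theorem, $\Pi(\theta,t)$, and hence $\Pi(\theta,t)/\theta^2$, is analytic near $(0,t_0)$.

By Lemma \ref{var}, for small $\theta$ the latter function is uniformly strictly concave in $t$ on a fixed compact neighbourhood $J$ of $t_0$. Outside $J$ it stays below its maximum by a fixed amount. The implicit function theorem, applied to its $t$-derivative, completes the proof.
\end{proof}

Let $\theta(a)$ be the analytic inverse of $\Pi'$ near $0$; it has the sign of $a$. Put $R_a=Q_{\theta(a),t_{\theta(a)}}$. Since $\Pi$ is a differentiable maximum of affine functions of $\theta$, we have $D_{R_a}(t_{\theta(a)})=a$. Hence
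\[
r(a):=\KL(R_a|P)=a\theta(a)-\Pi(\theta(a))
\]
is analytic, and $r'(a)=\theta(a)$.

\begin{theorem}\label{optK}
For small $a>0$, $f_K(a)=\min\{r(a),r(-a)\}$. Up to scale, the exactly optimal alternatives for $K_n$ at this distance are those of $R_a,R_{-a}$ that attain the minimum.
\end{theorem}
\begin{proof}
Clearly $b_K(R_{\pm a})\ge a$. If $\KL(\nu|P)<\infty$ and $b_K(\nu)\ge a$, then $\varepsilon D_\nu(t)\ge a$ for some $t$ and some sign $\varepsilon$. With $\theta=\theta(\varepsilon a)$,
\[
\KL(\nu|P)\ge\theta D_\nu(t)-\Pi(\theta,t)\ge r(\varepsilon a).
\]
Equality requires $t=t_\theta$ and $\nu=R_{\varepsilon a}$. Now apply Theorem \ref{slopeK}.
\end{proof}

\subsection{Deficiency}

In this subsection the alternative is fixed, and constants may depend on it.

\begin{lemma}\label{tail}
Let $a>0$ be small, let $\kappa=f_K(a)=r(\varepsilon a)$ with $\varepsilon=\pm1$, and let $\theta=\theta(\varepsilon a)$. If $x_n=O(\sqrt n)$, then
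\[
P\{K_n\ge a+x_n/n\}\le Ce^{-n\kappa-|\theta|x_n}.
\]
\end{lemma}
\begin{proof}
Let $\vartheta\ne0$ be small, with $2|\vartheta|\le\delta$. Put $U=n(\vartheta D_n(t)-y)$. A change of measure to $Q_{\vartheta,t}$ gives
\[
P\{\vartheta D_n(t)\ge y\}=e^{-n(y-\Pi(\vartheta,t))}E[e^{\vartheta W_n-U};\,U\ge0].
\]
By Lemma \ref{strip} the expectation is bounded uniformly in $t$ and $y$. The integrand is also at most $e^{2|\vartheta W_n|-|U-\vartheta W_n|}$, and $U-\vartheta W_n$ is $\vartheta S_n$ plus a constant. For $t\in J$, summing \eqref{dom} over unit intervals therefore bounds the expectation by $Cn^{-1/2}$. With \eqref{quad} we obtain
\begin{equation}\label{int}
\int_0^\infty P\{\vartheta D_n(t)\ge y\}e^{-t}dt\le Cn^{-1}e^{-n(y-\Pi(\vartheta))}.
\end{equation}

The function $D_n$ vanishes up to the smallest observation and is non-negative beyond the largest. It is non-increasing except for jumps of at most $3/n$ at the observations. So $K_n\le\max_i|D_n(X_i)|+3/n$. Deleting one observation changes $D_n$ by at most $8/n$. Hence
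\[
P\{K_n\ge y\}\le n\int_0^\infty P\{|D_{n-1}(t)|\ge y-11/n\}e^{-t}dt .
\]
Applying \eqref{int} with $\vartheta=\theta(\pm a)$, we get
\[
P\{K_n\ge a+x_n/n\}\le C\sum_\pm\exp\big(-nr(\pm a)-|\theta(\pm a)|x_n\big).
\]
If $r$ is even, the two terms coincide. Otherwise analyticity gives $r(a)\ne r(-a)$ for all small $a>0$, and the term with the larger rate is negligible.
\end{proof}

Let $\alpha_n^{\rm inv}$ be the infimum of the levels of scale-invariant tests with power at least $\beta$, and let $N_{\rm inv}(\alpha)$ be the corresponding sample size.

\begin{theorem}\label{defK}
There is $\kappa_0>0$ with the following property. For every exactly optimal alternative for $K_n$ with mean one and distance $\kappa\le\kappa_0$, and every $\beta\in(0,1)$, we have as $\alpha\to0$
\[
N_K(\alpha)-N_{\rm inv}(\alpha)=O(1),\qquad
N_K(\alpha)-N_*(\alpha)=\frac{\log\log(1/\alpha)}{2\kappa}+O(1).
\]
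\end{theorem}
\begin{proof}
By Theorem \ref{optK} the alternative is $R_{\varepsilon a}=Q_{\theta,t}$, with $\theta=\theta(\varepsilon a)$ and $t=t_\theta$. Put
\[
L_n=\theta S_n,\qquad \tau^2=\Var L_1,\qquad \ell_n=\tau z\sqrt n,\qquad \eta_n=e^{-n\kappa-\ell_n}.
\]
Suppose that $V_n$ satisfies \eqref{dom} with some positive exponent. Summation over unit intervals gives $\Pr\{|L_n-y|\le|V_n|\}\le Cn^{-1/2}$, uniformly in $y$. By the Berry--Esseen theorem there is then a constant $R$ such that, for large $n$,
\begin{equation}\label{quant}
\Pr\{L_n+V_n>\ell_n-R\}\ge\beta,\qquad \Pr\{L_n+V_n>\ell_n+R\}\le\beta-n^{-1/2}.
\end{equation}
By the second inequality, every test $\chi$ of power at least $\beta$ satisfies
\begin{equation}\label{low}
E[\chi e^{-n\kappa-L_n-V_n}]\ge e^{-R}\eta_nn^{-1/2}.
\end{equation}

\emph{The Neyman--Pearson test.} Take $V_n=0$. The test $\{L_n>\ell_n-R\}$ has level at most $C\eta_nn^{-1/2}$, again by summation over unit intervals. Together with \eqref{low} this gives $\alpha_n^*\asymp\eta_nn^{-1/2}$.

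\emph{The test $K_n$.} We have $|\theta|n(K_n-a)\ge L_n+\theta W_n$. So \eqref{quant} with $V_n=\theta W_n$ and Lemma \ref{tail} give $\alpha_n^K\le C\eta_n$.

\emph{Invariant tests.} We use the fact, familiar from estimation theory \cite{IH}, that a jump of the density reveals the scale to within $1/n$. Let $g$ and $p$ be the densities of the alternative and of $P$. Put $g_s(x)=e^sg(e^sx)$, define $p_s$ likewise, and use bold letters for products over the sample. By \eqref{gibbs} and \eqref{k}, $g$ has different one-sided limits at $t$. Integrating $(\sqrt g-\sqrt{g_s})^2$ between $t$ and $te^{-s}$, we get for small $s$
\begin{equation}\label{hell}
\int\sqrt{gg_s}\le1-c|s| .
\end{equation}
Let $H=\lfloor\sqrt n\rfloor$ and $\Sigma=\sum_{|i|<H}\mathbf g_{i/n}/\mathbf g$. For an invariant test $\chi$, rescaling the $j$th integral gives
\[
\int\chi\mathbf p=\sum_{j=0}^{H-1}\int\chi\,\mathbf p\,\frac{\mathbf g_{j/n}}{\sum_{i=0}^{H-1}\mathbf g_{i/n}}
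\ge\sum_{j=0}^{H-1}E\Big[\chi\,\frac{\mathbf p_{-j/n}}{\mathbf g\,\Sigma}\Big].
\]
For $0\le s\le n^{-1/2}$ we have $\log(\mathbf p_{-s}/\mathbf p)\ge-\frac12-n^{-1/2}|\sum_i(X_i-1)|$.

Split the sample into two halves. Let $\Sigma'\ge1$ be the analogue of $\Sigma$ with products over the first half only, and put
\[
V'=\log\Sigma'+n^{-1/2}\Big|\sum_{i\le n/2}(X_i-1)\Big| .
\]
Define $\Sigma''$ and $V''$ from the second half, and let $V_n=V'+V''\ge0$. Since $\Sigma\le\Sigma'\Sigma''$,
\begin{equation}\label{inv}
\int\chi\mathbf p\ge e^{-1/2}H\,E[\chi e^{-n\kappa-L_n-V_n}].
\end{equation}
By \eqref{hell}, $E\sqrt{\Sigma'}\le\sum_ie^{-c|i|/3}\le C$. The observations have mean one and exponential tails, so the Cauchy--Schwarz inequality gives $Ee^{V'/4}\le C$, and the same holds for $V''$. Now $e^{V_n/8}\le\frac12(e^{V'/4}+e^{V''/4})$. Conditioning each term on its own half shows that $V_n$ satisfies \eqref{dom} with exponent $1/8$. By \eqref{low} and \eqref{inv}, $\alpha_n^{\rm inv}\ge c\eta_n$.

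Thus $\alpha_n^{\rm inv}\asymp\alpha_n^K\asymp\eta_n$. Put $h(n)=n\kappa+\tau z\sqrt n$, whose increments tend to $\kappa$. Each of $h(N_K)$, $h(N_{\rm inv})$ and $h(N_*)+\frac12\log N_*$ equals $\log(1/\alpha)+O(1)$. Since $h'(n)=\kappa+O(n^{-1/2})$ and $\log N_*=\log\log(1/\alpha)+O(1)$, both claims follow.
\end{proof}

\section{Sample size comparison}

It remains to evaluate \eqref{d}. The kernel $A$ is the second derivative of $b_I=\frac14-S$ at $P$, centered in each variable. The probability $S$ is trilinear in the laws of $X_0,Y,Z$. When $F$ is perturbed in a direction $\Delta$, the d.f.\ of $Y$ has derivatives $M'(F)\Delta$ and $M''(F)\Delta^2$. Use the variables $u=e^{-x}$ and $w=e^{-y}$, which are uniform under $P$. For $u\ge w$, the pairs $(X_0,Z)$, $(Y,Y)$, $(X_0,Y)$ and $(Y,Z)$ contribute, in this order and up to a constant, the four terms of the symmetric kernel
\[
\Gamma(u,w)=-M(w/u)+(3w^2-3w)+\big(uM(w)+wM(u)\big)+6w\big(\log(u/w)-u+w\big).
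\]
So $A$ is $-\Gamma$ centered in each variable. Elementary integration gives
\begin{align*}
\Gamma1&=-14u+\tfrac{45}2u^2-8u^3-6u\log u,\\
\Gamma\varphi_0&=\tfrac{197}{280}u+\tfrac{463}{40}u^2-\tfrac{97}{20}u^3-\tfrac{1441}{112}u^4+\tfrac{693}{100}u^5-\tfrac32u^6+\big(\tfrac{15}2u^2+9u^3\big)\log u,
\end{align*}
and
\begin{gather*}
\|\Gamma\|^2=\tfrac{167}{600},\qquad \|\Gamma1\|^2=\tfrac{257}{4200},\qquad \langle1,\Gamma1\rangle=0,\\
\langle1,\Gamma\varphi_0\rangle=-\tfrac{43}{1400},\qquad \langle\varphi_0,\Gamma\varphi_0\rangle=-\tfrac{377}{117600},\qquad \|\Gamma\varphi_0\|^2\approx0.00165335 .
\end{gather*}
Hence $\|A\|^2=131/840$, $a_{11}=13/70$ and $\|Ae_1\|^2\approx0.04113$, so that $d(\beta)\approx2.554+0.385z^2$. Table \ref{tab} lists the values allowed by Theorem \ref{defI}.

\begin{table}[h]\centering
\caption{Extra observations needed by $I_n$ against $Q_\theta$, for $\theta\le\theta_0$ and all $\alpha\le\alpha_0$}\label{tab}
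\medskip
\begin{tabular}{|c|c|c|c|c|c|}\hline
Power $\beta$&0.5&0.8&0.9&0.95&0.99\\\hline
$d(\beta)$&2.6&2.8&3.2&3.6&4.6\\
$N_I-N_*$&2 or 3&2 or 3&3 or 4&3 or 4&4 or 5\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

Both tests attain the Bahadur bound exactly at some alternative at every distance up to $\log4$, and at no greater distance. At their exactly optimal alternatives near the hypothesis, $I_n$ is within a few observations of the best of all tests, and $K_n$ is within a bounded number of observations of the best scale-free test. The thresholds $\theta_0$ and $\kappa_0$ are not explicit, and we do not know whether the deficiency results extend to all distances below $\log4$.

\end{document}
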